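# On the Convergence of Level-*k* Reasoning under Utility Design in Mixed Oligopoly Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear mixed duopoly, level-$k$ outputs approach the Nash equilibrium as the reasoning depth grows. With three or more private firms they can oscillate forever. We ask whether a social planner can restore convergence by designing only its own, publicly known, utility function. The planner knows demand and costs, but not the reasoning depths or the level-0 behavior. First, for heterogeneous Cournot firms whose best responses have slopes in $[-\rho,0]$ with $\rho<1$, we characterize the outcomes to which some utility makes level-$k$ outputs converge from every level-0 profile. We then solve the market with linear demand, a common constant marginal cost, and $n\ge3$ private firms without binding capacities. If the planner's capacity is a fraction $f\in(0,1)$ of the efficient output, convergence is achievable exactly when $f>(n-3)/(n-1)$, and an explicit quadratic utility achieves it. Under the standard level-0 behavior, this utility yields the Nash outputs from level 3 on whenever $f\ge(n-1)^2/(n^2+3)$. For $n\ge6$, no differentiable planner response gives convergence that is uniform over level-0 profiles. Finally, at every capacity in this market, the same utility maximizes worst-case welfare in the limit of a large common depth.

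## 1 Introduction

Public and private suppliers compete in many markets, including electricity, transportation and postal services. Nash equilibrium is the usual prediction for such markets, but experiments suggest that people take only a few steps of strategic reasoning [2], [3]. Level-$k$ reasoning describes these steps:

*Level 0 is a non-strategic profile, called the anchor. For $k\ge1$, a level-$k$ player optimizes against opponents of level $k-1$.*

Yi and Wei [1] apply this model to a Cournot market with one private firm and one capacity-constrained social planner. In their market the level-$k$ outputs converge to the equilibrium. They also let the planner maximize welfare plus a weight $\gamma$ times private profit. When $\gamma$ is tuned to the players' common positive depth, welfare is at least its equilibrium value.

Both conclusions fail with three private firms. Each firm overreacts to the output it expects from the others, and no weight $\gamma$ removes the resulting oscillation. It is not clear that any utility could remove it. The planner is one player among many, and it cannot tax the others or move before them. Its utility defines a single best-response function, which must serve for every depth and every anchor.

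This leads to four questions.

**Question 1.** Can a conventional planner objective make level-$k$ reasoning converge when there are many private firms?

**Question 2.** Which outcomes can some objective make the limit of level-$k$ reasoning from every anchor?

**Question 3.** How much capacity, and how many levels, does this take?

**Question 4.** What welfare can the planner guarantee without knowing the depth or the anchor?

Our answers are as follows. The *linear market* is the market of [1] with $n\ge3$ private firms and with planner capacity $f\in(0,1)$, measured as a fraction of the efficient output.

- First, in the linear market, every nonincreasing planner response fails. This includes the whole utility family of [1]. For $n\ge6$, no differentiable response gives convergence that is uniform over anchors (Theorems 1 and 2).
- Second, we answer Question 2 for any number of heterogeneous firms whose best responses have slopes in $[-\rho,0]$, $\rho<1$. If some sequence of planner outputs leads from zero private output to a steady outcome, then one fixed utility leads there from every anchor. Convergence from nearby anchors is achievable with any positive capacity (Theorem 3).
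- Third, in the linear market, convergence is achievable if and only if $f>(n-3)/(n-1)$. It suffices to take $\gamma=-\frac12(n+\frac1n)$ and add a suitable internal charge on the planner's output. From the standard anchor of [1], this utility reaches the equilibrium at the smallest possible level. That level is 3 when $f\ge(n-1)^2/(n^2+3)$ (Corollary 2 and Theorem 4).
- Finally, in the linear market, the same utility maximizes worst-case welfare in the limit of a large common depth, on both sides of the threshold. For $n\ge4$, the optimal worst-case deadweight loss jumps by the factor $(n+1)^2$ at the threshold (Theorem 5).

Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 answers Question 1, Section 6 answers Question 2, and Section 7 answers Questions 3 and 4. Section 8 gives examples and Section 9 concludes. Two technical proofs appear in the appendices.

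## 2 Related Work

Our question connects the stability of oligopoly, the design of objectives, and control with delay. We review each in turn.

### 2.1 Stability of Cournot competition

The level-$k$ recursion has the same form as simultaneous best-response dynamics. Theocharis [4] shows that in a linear Cournot market these dynamics oscillate with three firms and are unstable with four or more. Bernheim [5] shows that with three or more firms, every output up to the monopoly output is rationalizable. Later work studies how stability depends on capacity limits [6], on adaptive adjustment [7], and on the mix of decision rules [8]. These studies vary the technology or the behavior of the private firms. We hold both fixed.

### 2.2 Utility design and level-*k* reasoning

Cai, Bose and Wierman [9] design a market maker's objective under Nash play. Yi and Wei [1], whose work is closest to ours, design a planner's objective under level-$k$ play, with one private firm and a known depth and anchor. Healy and Mathevet [10] construct mechanisms with contractive best responses, and de Clippel, Saran and Serrano [11] study implementation with unknown depths. In these two papers the designer chooses the whole game. Schipper [12] studies a player who steers a myopic opponent over time. Our planner chooses only its own preferences in a one-shot game.

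### 2.3 Control with delay

Ott, Grebogi and Yorke [13] stabilize a fixed point by moving the state onto its stable manifold. With a measurement delay of one step, proportional feedback cannot stabilize a scalar multiplier of modulus above 2, although feedback with memory can [14]. Act-and-wait control handles delay by switching the feedback on and off with a clock [15]. Hall and Christini [16] show that one-sided perturbations can improve delayed control of scalar maps.

Our construction draws on the targeting idea of [13] and on the intermittent action of [15], [16]. We also use extremal best-response iteration [17], the idea of invariant unordered boundaries from monotone dynamics [18], and the observation that a monotone map commuting with translations is nonexpansive [19].

### 2.4 The remaining gap and our contribution

A utility function has neither memory nor a clock, and the planner's output is bounded. Moreover, an unknown anchor calls for a global result, here for a nonlinear system of arbitrary dimension. To our knowledge, the exact criterion of Theorem 3 is new, as are the capacity threshold, the minimal depth and the optimal guarantee of Section 7.

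## 3 Model

We first describe a general market and then its linear special case. We write $[t]_+=\max\{t,0\}$ and $[t]_0^a=\min\{[t]_+,a\}$. Vector inequalities are coordinatewise, and $z\gg0$ means that all coordinates are positive. The vector of ones is $\mathbf 1$, the norm is the maximum norm, and $\operatorname{sp}(z)=\max_i z_i-\min_i z_i$.

### 3.1 Demand side

Consumers buy one divisible good at the price $p(Q)$, where $Q$ is total output. Their utility is $\int_0^Qp(t)\,dt$. Social welfare $W$ is this utility minus all production costs.

### 3.2 Supply side

Private firm $i\in\{1,\dots,n\}$ chooses $s_i\in[0,\bar s_i]$ to maximize its profit. Let $X=\prod_i[0,\bar s_i]$ and $S=\sum_is_i$, and let $\Pi$ be total private profit. The planner chooses $b\in[0,f]$, where $f>0$. Thus $Q=S+b$. The following assumption holds throughout.

**Assumption 1.** Firm $i$ has a unique best response $R_i(y)$ to each feasible total output $y$ of the other suppliers. For some $\rho\in(0,1)$,
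$$0\le R_i(y)-R_i(y')\le\rho\,(y'-y)\qquad\text{whenever }y\le y'.$$

This standard condition holds, for example, if $p$ is twice continuously differentiable with $p'<0$ and $p''\le0$, and private costs are continuous and convex. We extend $R_i$ to $\mathbb R$ by keeping it constant beyond each end of the feasible range, which preserves the inequality. The planner's cost function is unrestricted.

### 3.3 The linear market

As in [1], let demand be linear and let all suppliers have the same constant marginal cost $c$. Choose units so that $p(Q)-c=1-Q$. Up to an additive constant, welfare is
$$W=V(Q):=Q-Q^2/2 .$$
We use these formulas for all $Q\ge0$. The efficient output is 1, and the deadweight loss is $(1-Q)^2/2$. We take $n\ge3$, $\bar s_i=1$ and $0<f<1$, so that $R_i(y)=[1-y]_+/2$ for $y\ge0$. Put
$$r=1-f,\qquad \lambda=\frac{n-1}{2}\ge1,\qquad \sigma=\frac{r}{n+1},$$
and note that $(1+\lambda)\sigma=r/2$.

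Given $b$, the private firms all best respond exactly when $s_i=[1-Q]_+$ for every $i$, that is, when $s_i=(1-b)/(n+1)$. Then $Q<1$, so a welfare-maximizing planner wants to expand. The unique pure Nash equilibrium is therefore $(\sigma\mathbf 1,f)$, with total output $Q^{NE}=1-\sigma$.

## 4 Level-*k* Reasoning

A *design* is a publicly known planner utility $U(s,b)$ with a unique maximizer $g(s)\in[0,f]$ for each $s\in X$. Every function $g:X\to[0,f]$ arises in this way, from $U=-(b-g(s))^2$. We therefore identify a design with $g$.

Let $F_i(s,b)=R_i\big(b+\sum_{j\ne i}s_j\big)$. The map $F$ is continuous and nonincreasing in $(s,b)$. An *anchor* is any profile $(s^{(0)},b^{(0)})\in X\times[0,f]$. Higher levels are given by
$$s^{(k+1)}=F(s^{(k)},b^{(k)}),\qquad b^{(k+1)}=g(s^{(k)}).\tag{1}$$

**Definition 1.** A design *stabilizes* $(s^*,b^*)$ if $(s^{(k)},b^{(k)})\to(s^*,b^*)$ uniformly over all anchors.

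Under such a design the players need not share a depth or an anchor. It is enough that each of them reasons deeply. Random level-0 behavior is also covered, since the level-1 profile can serve as the anchor.

By continuity of $F$, a stabilized profile must be *consistent*, meaning that $s^*=F(s^*,b^*)$. Consistent profiles include the pure Nash equilibria. They also include the Stackelberg outcome that the planner would obtain by moving first.

In the linear market, the *standard anchor* is that of [1], namely $s_i^{(0)}=1/2$ and $b^{(0)}=f/2$. From any symmetric anchor we have $s^{(k)}=x^{(k)}\mathbf 1$, and (1) reduces to iterating
$$T(x,b)=\Big(\big[\tfrac{1-b}{2}-\lambda x\big]_+,\ g(x\mathbf 1)\Big).\tag{2}$$
Since $\lambda\ge1$, the standard anchor gives $x^{(1)}=0$ under every design.

## 5 Limits of Conventional Designs

In the linear market, the utility $W+\gamma\Pi$ has the response $g(s)=[1-(1+\gamma)S]_0^f$. This response is nonincreasing for $\gamma\ge-1$ and constant for $\gamma\le-1$. The next theorem therefore covers every real $\gamma$.

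**Theorem 1.** *In the linear market with the standard anchor, suppose that $g$ is nonincreasing. Then the private firms produce nothing at every odd level. At these levels the deadweight loss is at least $(n+1)^2$ times its equilibrium value.*

*Proof.* We know that $x^{(1)}=0$. Suppose $x^{(k)}=0$ for some $k\ge1$. Then $x^{(k+1)}=(1-b^{(k)})/2$ and $b^{(k+1)}=g(0)\ge g(s^{(k-1)})=b^{(k)}$. Hence
$$x^{(k+2)}=\tfrac12\big[1-b^{(k+1)}-\lambda(1-b^{(k)})\big]_+=0.$$
At odd levels, therefore, $1-Q\ge r=(n+1)\sigma$. ∎

An increasing response does not help in large markets if it is smooth. This is the delay limit of [14] in our setting.

**Theorem 2.** *In the linear market, suppose that $g$ stabilizes $(s^*,b^*)$. If $n\ge6$, or if $n\ge4$ and $b^*=f$, then $g$ is not differentiable at $s^*$.*

*Proof.* Consistency gives $s^*=x^*\mathbf 1$ with $x^*\in(0,1)$. Suppose that $g$ is differentiable at $s^*$. Then $(x^*,b^*)$ is a fixed point of $T$. Formula (2) defines $T$ on a neighborhood of this point in $\mathbb R^2$ and maps that neighborhood into $[0,1]\times[0,f]$. Uniform convergence controls all late iterates, and continuity at the fixed point controls any finite number of early ones. So the fixed point is Lyapunov stable.

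The Jacobian there is $\begin{pmatrix}-\lambda&-1/2\\ \kappa&0\end{pmatrix}$, where $\kappa$ is the derivative of $x\mapsto g(x\mathbf 1)$. Its trace is $-\lambda$, so its spectral radius is at least $\lambda/2$, which exceeds 1 for $n\ge6$. If $b^*=f$, then $g$ is maximal at $s^*$ and $\kappa=0$. The spectral radius is then $\lambda$, which exceeds 1 for $n\ge4$. By the principle of linearized instability, a fixed point whose Jacobian has spectral radius above 1 is not Lyapunov stable. This is a contradiction. ∎

**Remark 1.** Dominance solvability is also out of reach in the linear market. Let $(s^*,b^*)$ be an equilibrium under any design. Give firm $i$ the set $\{0,\ s_i^*,\ (1-b^*)/2\}$ and the planner the set $\{b^*\}$. Each listed output is a best response to a profile of listed outputs. All of them therefore survive iterated elimination of strictly dominated strategies.

## 6 Stabilizable Outcomes

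We now return to the general market. We identify an obstruction to convergence and then construct a design that succeeds whenever the obstruction is absent.

### 6.1 An obstruction

Define
$$\Psi(s)=F\big(F(s,f),\,0\big).$$
This is the private output two levels above $s$ when the planner produces first $f$ and then 0. The map $\Psi:X\to X$ is nondecreasing. Hence its iterates $\Psi^j(0)$ increase to a limit,
$$\ell=\lim_{j\to\infty}\Psi^j(0).$$

**Lemma 1.** *For any planner outputs $b^{(k)}\in[0,f]$, the recursion $s^{(k+1)}=F(s^{(k)},b^{(k)})$ satisfies $s^{(k+2)}\le\Psi(s^{(k)})$. In particular, $s^{(0)}=0$ implies $s^{(2j)}\le\ell$ for all $j$.*

*Proof.* Since $F$ is nonincreasing, $s^{(k+1)}\ge F(s^{(k)},f)$. Hence $s^{(k+2)}\le F(F(s^{(k)},f),0)$. Induction gives $s^{(2j)}\le\Psi^j(0)$ when $s^{(0)}=0$. ∎

### 6.2 A design

Fix a consistent profile $(s^*,b^*)$. Let $\alpha=b^*$ and $\beta=f-b^*$ be the planner's room to move down and up, and let $y_i^*=b^*+\sum_{j\ne i}s_j^*$. For $s\in X$ and $z\in\mathbb R^n$, define
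$$\zeta_i(s)=\sum_{j\ne i}(s_j-s_j^*),\qquad M_i(z)=\sum_{j\ne i}\big(R_j(y_j^*+z_j)-s_j^*\big).$$
The map $M$ is Lipschitz and nonincreasing, and $M(0)=0$. Along (1), put
$$v^{(k)}=b^{(k)}-b^*,\qquad w^{(k)}=\zeta(s^{(k)}),\qquad z^{(k)}=w^{(k)}+v^{(k)}\mathbf 1 .$$
Thus $z_i^{(k)}$ is the excess rival output expected by firm $i$ at level $k+1$, and
$$s_i^{(k+1)}=R_i(y_i^*+z_i^{(k)}),\qquad w^{(k+1)}=M(z^{(k)}).\tag{3}$$

We classify expectations by what would happen if the planner stayed at $b^*$. Let $\phi_j=(-1)^jM^j$, where $M^j$ is the $j$-th iterate of $M$. Define the *high*, *low* and *neutral* sets
$$\mathcal H=\bigcup_{j\ge0}\{z:\phi_j(z)\gg0\},\qquad \mathcal L=\bigcup_{j\ge0}\{z:\phi_j(z)\ll0\},\qquad \mathcal Z=\mathbb R^n\setminus(\mathcal H\cup\mathcal L).$$

**Lemma 2.**

(a) *The sets $\mathcal H$ and $\mathcal L$ are open and disjoint. The set $\mathcal H$ is upward closed, and $\mathcal L$ is downward closed.*

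(b) *If $M(z)\in\mathcal H$, then $z\in\mathcal L$. If $M(z)\in\mathcal L$, then $z\in\mathcal H$. Hence $M(\mathcal Z)\subseteq\mathcal Z$.*

(c) *If $z\in\mathcal Z$, then $\|M^j(z)\|\le\rho^j\operatorname{sp}(z)$ for all $j\ge0$.*

*Proof.* (a) Each $\phi_j$ is continuous and nondecreasing. This gives openness and the two closure properties. Next, $\phi_j(z)\ge0$ implies $\phi_{j+1}(z)\ge0$, and likewise for $\le$. So $\phi_j(z)\gg0$ and $\phi_l(z)\ll0$ would contradict each other at the index $\max\{j,l\}$.

(b) This follows from $\phi_{j+1}(z)=-\phi_j(M(z))$.

(c) If $z\in\mathcal Z$, then $\min_iz_i\le0\le\max_iz_i$, so $\|z\|\le\operatorname{sp}(z)$. By Assumption 1, each number $e_j=R_j(y_j^*+z_j)-s_j^*$ lies in $[-\rho\max_iz_i,\ -\rho\min_iz_i]$. Since $M_i(z)=\sum_je_j-e_i$, we obtain
$$\operatorname{sp}(M(z))=\operatorname{sp}(e)\le\rho\operatorname{sp}(z).$$
By (b), the argument can be iterated. ∎

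Part (c) says that reasoning converges by itself on $\mathcal Z$, however many firms there are. The planner's output shifts $z$ along $\mathbf 1$, so its task is to shift $z$ into $\mathcal Z$. The next lemma measures the shifts it needs. Define
$$\tau(z)=\sup\{t:z-t\mathbf 1\in\mathcal H\},\qquad \mathcal D=\{z:\tau(M(z))>\alpha\},\qquad \nu(z)=\sup\{t:z+t\mathbf 1\in\mathcal D\}.$$
The set $\mathcal D$ consists of expectations so low that shutting down at the next level cannot offset the rebound. If $\mathcal D$ is empty, then $\nu\equiv-\infty$.

**Lemma 3.**

(a) *The function $\tau$ is finite, nondecreasing and 1-Lipschitz, with $\tau(0)=0$ and $\tau(z+t\mathbf 1)=\tau(z)+t$. We have $\tau(z)>0$ exactly when $z\in\mathcal H$. If $\tau(z)=0$, then $z\in\mathcal Z$.*

(b) *The set $\mathcal D$ is an open, downward closed subset of $\mathcal L$. If it is nonempty, then $\nu$ is finite, nonincreasing and 1-Lipschitz, with $\nu(z+t\mathbf 1)=\nu(z)-t$. We have $\nu(z)>0$ exactly when $z\in\mathcal D$. If $\nu(z)=0$, then $\tau(M(z))=\alpha$.*

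*Proof.* (a) The point $z-t\mathbf 1$ lies in $\mathcal H$ for $t<\min_iz_i$ and in $\mathcal L$ for $t>\max_iz_i$. By Lemma 2(a), the set defining $\tau(z)$ is the open interval $(-\infty,\tau(z))$, and $\min_iz_i\le\tau(z)\le\max_iz_i$. Monotonicity and the translation rule follow from the definition. Applying them to $z\le z'+\|z-z'\|\mathbf 1$ gives the Lipschitz bound. If $\tau(z)=0$, then $z$ lies outside $\mathcal H$ but in its closure, so it also lies outside the open set $\mathcal L$.

(b) The function $\tau\circ M$ is continuous and nonincreasing, so $\mathcal D$ is open and downward closed. If $z\in\mathcal D$, then $M(z)\in\mathcal H$, and hence $z\in\mathcal L$. When $\mathcal D$ is nonempty, $z+t\mathbf 1$ lies in $\mathcal D$ for very negative $t$ and outside it for very positive $t$. The argument for (a) now applies to $\nu$. Finally, $\nu(z)=0$ places $z$ on the boundary of $\mathcal D$, where $\tau\circ M=\alpha$. ∎

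Our design is
$$g^\circ(s)=b^*+G_+(\zeta(s))-G_-(\zeta(s)),\tag{4}$$
where
$$G_-(w)=\big[\tau(M(w))\big]_0^{\alpha},\qquad G_+(w)=\big[\nu(M(w-\alpha\mathbf 1))\big]_0^{\beta}.$$
It takes values in $[0,f]$, and by Lemma 3 it is Lipschitz and nondecreasing. The term $G_-$ is the cut that aims at $\mathcal Z$, assuming that the planner produced $b^*$ one level below. The term $G_+$ is the increase that aims at the boundary of $\mathcal D$, assuming that it produced 0.

The difficulty is that $g^\circ$ cannot depend on what the planner produced one level below, so either assumption may be wrong. The next lemma shows that this stops mattering after five levels. Call level $k$ *settled* if $z^{(k)}\in\mathcal Z$ and $b^{(k)}\le b^*$. Call it *saturated* if $z^{(k)}\in\mathcal H$ and $b^{(k)}=0$.

**Lemma 4.** *Under $g^\circ$, the following hold for every anchor.*

(a) *If level $k$ is settled, then $b^{(k+1)}=b^*$, $z^{(k+1)}=M(z^{(k)})$, and level $k+1$ is settled.*

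(b) *Some level $m\le5$ is settled or saturated.*

(c) *If level $m$ is saturated and level $m+2$ is not settled, then $b^{(m+1)}=f$, $z^{(m+1)}\in\mathcal D$, and level $m+2$ is saturated.*

Appendix A contains the proof.

### 6.3 The characterization

**Theorem 3.** *Let Assumption 1 hold, let $f>0$, and let $(s^*,b^*)$ be consistent. The following are equivalent.*

(i) *$s^*\le\ell$.*

(ii) *Some sequence of planner outputs in $[0,f]$ gives $s^{(k)}\to s^*$ from $s^{(0)}=0$.*

(iii) *Some design stabilizes $(s^*,b^*)$.*

(iv) *The Lipschitz, nondecreasing design $g^\circ$ stabilizes $(s^*,b^*)$.*

*When they hold, there is a $K$ such that under $g^\circ$, for every anchor and every $k>K$,*
$$b^{(k)}=b^*,\qquad\|s^{(k)}-s^*\|\le2\rho^{\,k-K}\max_i\bar s_i .\tag{5}$$
*Whether or not they hold, (5) is true under $g^\circ$ with $K=7$ for all anchors in a neighborhood of $(s^*,b^*)$.*

*Proof.* Clearly (iv) implies (iii), and (iii) implies (ii). By Lemma 1, (ii) implies (i). It remains to derive (5) from (i) and to prove the local statement.

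First, (5) holds whenever level $K$ is settled. Indeed, for $k>K$, Lemma 4(a) gives $b^{(k)}=b^*$. Together with (3) and Lemma 2(c), it also gives
$$\|s^{(k)}-s^*\|\le\rho\|z^{(k-1)}\|\le\rho^{\,k-K}\operatorname{sp}(z^{(K)}).$$
Here $\operatorname{sp}(z^{(K)})=\operatorname{sp}(s^{(K)}-s^*)\le2\max_i\bar s_i$.

Second, let $E=\{s\in X:\zeta(s)+\beta\mathbf 1\in\mathcal D\}$, which is downward closed in $X$. We claim that no $s\ge s^*$ lies in the closure of $E$. If $\beta>0$, then $\zeta(s)+\beta\mathbf 1\gg0$ lies in the open set $\mathcal H$, which is disjoint from $\mathcal D$. If $\beta=0$, then $\tau(M(\zeta(s)))\le0<f=\alpha$, and the claim follows by continuity.

Now assume (i). Since $\Psi^j(0)\to\ell\ge s^*$, there is an $N$ with $\Psi^N(0)\notin E$. Take any anchor and the level $m\le5$ of Lemma 4(b). Suppose that level $m+2N+2$ is not settled. Then no earlier level is settled, so level $m$ is saturated. By Lemma 4(c), for $j=0,\dots,N$,
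$$b^{(m+2j+1)}=f,\qquad b^{(m+2j+2)}=0,\qquad s^{(m+2j+1)}\in E .$$
It follows that $s^{(m+2N+1)}=\Psi^N(s^{(m+1)})\ge\Psi^N(0)$. As $E$ is downward closed, $\Psi^N(0)\in E$, a contradiction. So level $K=2N+7$ is settled for every anchor, which proves (iv) and (5).

For the local statement, Lemma 4(a) shows that $(s^*,b^*)$ is a fixed point of the continuous recursion (1). Since $s^*$ is outside the closure of $E$, all nearby anchors have $s^{(k)}\notin E$ for $k\le6$. By Lemma 4, level 7 is then settled. ∎

The equivalence of (ii) and (iii) is the main point. In (ii) the planner may choose a separate output for every level, and it faces a single known anchor. Whatever limit it can reach in that way, it can reach from all anchors at once through one utility function.

**Corollary 1.** *Every consistent profile can be stabilized in each of the following cases.*

(a) *$F(\bar s,0)=\bar s$, so that the private firms would use all their capacity in the planner's absence.*

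(b) *$F(0,f)=0$, so that the planner is large enough to shut them out.*

*Proof.* In case (a), $\ell\ge\Psi(0)\ge F(\bar s,0)=\bar s\ge s^*$. In case (b), $\ell\ge\Psi(0)=F(0,0)\ge F(s^*,b^*)=s^*$. ∎

In case (a), an arbitrarily small planner can stabilize arbitrarily many firms.

## 7 Utility Design in the Linear Market

We now make the criterion and the design explicit. Put
$$f_n=\frac{n-3}{n-1},\qquad\delta=\frac{1-\lambda r}{2},\qquad\psi(x)=[\lambda^2x+\delta]_+ .$$
Then $\delta>0$ exactly when $f>f_n$. Direct substitution gives
$$\Psi(x\mathbf 1)=\min\{\tfrac12,\psi(x)\}\,\mathbf 1,\qquad\delta=\frac f2+(1-\lambda^2)\sigma .\tag{6}$$

**Corollary 2.** *In the linear market, every consistent profile can be stabilized if $f>f_n$. No profile can be stabilized if $f\le f_n$.*

*Proof.* By (6) and $\lambda\ge1$, we have $\ell=\frac12\mathbf 1$ if $\delta>0$, and $\ell=0$ otherwise. Consistent profiles have $0<s_i^*<\frac12$. Now apply Theorem 3. ∎

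To reach the Nash equilibrium, it is enough to add one term to the utility family of [1]. Define
$$U^*=W-\frac{n^2+1}{2n}\,\Pi-\frac{(n^2+3)(1-f)}{2(n+1)}\,b .\tag{7}$$
The last term is an internal charge and involves no payment to or from the firms. Since $\Pi=(1-S-b)S$, the function $U^*$ is strictly concave in $b$. Its maximizer is
$$g^*(s)=\big[f+2\lambda^2(S/n-\sigma)\big]_0^f .\tag{8}$$

The planner thus produces at capacity unless it expects the private firms to underproduce, in which case it also cuts back. To see why this helps, consider a firm that expects its rivals to flood the market because they foresee a shortage. It expects the planner, who foresees the same shortage, to withdraw. The slope in (8) makes the two effects cancel. The capacity constraint supplies the kink that Theorem 2 requires.

For a symmetric anchor, call level $m$ *aligned* if $b^{(m)}=f$ and $x^{(m)}\le\sigma$.

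**Lemma 5.** *Under $U^*$ and any symmetric anchor, some level $m\le3$ is aligned. Under the standard anchor, level 1 is aligned. If level $m$ is aligned and $t=\sigma-x^{(m)}$, then*
$$x^{(m+1)}=\sigma+\lambda t,\qquad b^{(m+1)}=[f-2\lambda^2t]_+,\qquad x^{(m+2)}=\min\{\sigma,\psi(x^{(m)})\},$$
*and level $m+2$ is aligned.*

*Proof.* If $x^{(0)}\le\sigma$, then $x^{(1)}\ge r/2-\lambda\sigma=\sigma$. So $x^{(k)}\ge\sigma$ for some $k\le1$, and then $b^{(k+1)}=f$. If level $k+1$ is not aligned, then $x^{(k+1)}>\sigma$, which gives $b^{(k+2)}=f$ and $x^{(k+2)}\le\sigma$. The standard anchor gives $(x^{(1)},b^{(1)})=(0,f)$.

The formulas for level $m+1$ follow from (2) and (8). They give $b^{(m+2)}=f$ and
$$x^{(m+2)}=\big[\sigma-\lambda^2t+\min\{f/2,\lambda^2t\}\big]_+ .$$
By (6), this equals $\min\{\sigma,\psi(x^{(m)})\}$. ∎

The next lemma reduces arbitrary anchors to symmetric ones. Write $\xi^{(k)}=(S^{(k)}/n,\ b^{(k)})$, and let $T$ be the map (2) for $g^*$.

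**Lemma 6.** *Under $U^*$, every anchor satisfies $\operatorname{sp}(s^{(k)})\le2^{-k}$. For each $j$ there is a constant $C_j$, independent of $k$ and of the anchor, such that*
$$\|\xi^{(k+j)}-T^j(\xi^{(k)})\|\le C_j2^{-k}.$$
*Moreover, $\xi^{(k+1)}=T(\xi^{(k)})$ whenever $s^{(k+1)}\gg0$.*

Appendix B contains the proof.

**Theorem 4.** *In the linear market, let $f>f_n$. Let $J$ be the least $j\ge1$ with $\delta(1+\lambda^2+\dots+\lambda^{2j-2})\ge\sigma$.*

(i) *Under $U^*$, the level-$k$ profile equals the Nash equilibrium for all $k\ge2J+1$ from the standard anchor, and for all $k\ge2J+3$ from any symmetric anchor.*

(ii) *From the standard anchor, no design yields the equilibrium private outputs at any level $k\le2J$.*

(iii) *$J=1$ if and only if $f\ge(n-1)^2/(n^2+3)$.*

(iv) *$U^*$ stabilizes the Nash equilibrium. Beyond a finite level that does not depend on the anchor, total output and welfare equal their equilibrium values exactly.*

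*Proof.* The sum defining $J$ equals $\psi^j(0)$. It is unbounded because $\delta>0$ and $\lambda\ge1$, so $J$ is finite.

(i) The function $\psi$ is nondecreasing and $\psi(\sigma)\ge\sigma$. If level $m$ is aligned, Lemma 5 and induction give $\min\{\sigma,\psi^j(0)\}\le x^{(m+2j)}\le\sigma$. So level $m+2J$ is $(\sigma,f)$, which is a fixed point of $T$.

(ii) We have $x^{(0)}=\frac12>\sigma$ and $x^{(1)}=0$. For $0\le j<J$, Lemma 1 and (6) give $x^{(2j+1)}\le\psi^j(0)<\sigma$. Hence $x^{(2j+2)}\ge r/2-\lambda x^{(2j+1)}>\sigma$.

(iii) By (6), $\delta\ge\sigma$ is equivalent to $f\ge2\lambda^2\sigma=\frac{(n-1)^2(1-f)}{2(n+1)}$. Solving for $f$ gives the claim.

(iv) By (i), $T^{2J+3}$ is constant with value $(\sigma,f)$. Lemma 6 then gives $(s^{(k)},b^{(k)})\to(\sigma\mathbf 1,f)$ uniformly over anchors. Since $\sigma>0$, there is a $K_0$ with $s^{(k)}\gg0$ for all $k\ge K_0$ and all anchors. From level $K_0$ on, $\xi^{(k)}$ follows $T$ exactly. Hence $\xi^{(k)}=(\sigma,f)$ for $k\ge K_0+2J+3$. ∎

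When $J=1$ and the anchor is standard, players of any depths of at least 3 therefore play the equilibrium, even if their depths differ.

One might hope that a design which keeps the market away from equilibrium could guarantee more welfare. To examine this, we give all players a common depth, as in the utility design analysis of [1]. The *guarantee* of a design is
$$\Gamma(g)=\liminf_{k\to\infty}\ \inf_{\text{anchors}}W(s^{(k)},b^{(k)}).$$

**Theorem 5.** *In the linear market, $U^*$ maximizes the guarantee over all designs, and*
$$\Gamma(g^*)=\begin{cases}V(Q^{NE}),&f>f_n,\\[2pt] \min\{V(f),\,V(nr/2)\},&f\le f_n.\end{cases}$$

*Proof.* *Case $f>f_n$.* Theorem 4(iv) gives $\Gamma(g^*)=V(Q^{NE})$. Take any design and any anchor, and suppose that $\liminf_kQ^{(k)}>Q^{NE}$. For large $k$,
$$s_i^{(k+1)}=\tfrac12\big[1-Q^{(k)}+s_i^{(k)}\big]_+\le\tfrac12\big(\sigma+s_i^{(k)}\big).$$
Hence $\limsup_ks_i^{(k)}\le\sigma$ and $\limsup_kQ^{(k)}\le n\sigma+f=Q^{NE}$, a contradiction. So $\liminf_kQ^{(k)}\le Q^{NE}$. Since $V$ increases on $[0,1]$, we get $\Gamma(g)\le V(Q^{NE})$.

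*Case $f\le f_n$.* Here $\Psi(0)=0$ and $nr/2\ge n/(n-1)>1$. Take any design and the standard anchor. Lemma 1 gives $x^{(k)}=0$ at odd levels, and hence $x^{(k)}\ge r/2$ at even levels. Total output is therefore alternately at most $f$ and at least $nr/2$. This proves the upper bound.

Now take $U^*$ and a symmetric anchor. By Lemma 5, each level $k\ge3$ is aligned or directly follows an aligned level. At an aligned level, $Q\in[f,Q^{NE}]$. At the following level,
$$Q=n(\sigma+\lambda t)+[f-2\lambda^2t]_+\qquad\text{for some }t\in[0,\sigma].$$
This expression increases with $t$, because $n\lambda>2\lambda^2$. It equals $Q^{NE}$ at $t=0$. It equals $nr/2$ at $t=\sigma$, because $f-2\lambda^2\sigma=2(\delta-\sigma)<0$. Thus $Q^{(k)}\in[f,nr/2]$ for all $k\ge3$.

For arbitrary anchors, Lemma 6 with $j=3$ shows that the distance from $Q^{(k)}$ to this interval tends to zero uniformly. Concavity of $V$ gives the lower bound. ∎

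For $n\ge4$ and $f=f_n$, we have $nr/2-1=r/2$, so the optimal worst-case deadweight loss is $r^2/2$. Above $f_n$ it is $r^2/(2(n+1)^2)$. The loss thus drops by the factor $(n+1)^2$ at the threshold.

**Remark 2.** The design needs accurate parameters when $n$ is large. Replace $\lambda^2$ in (8) by some $\kappa\in[0,\lambda^2-1]$. Two steps of $T$ from $(0,f)$ then give $b=f$ and $x\le[(1-\lambda^2+\kappa)\sigma]_+=0$, so the oscillation persists. A relative error of $4/(n-1)^2$ in the slope can therefore destroy convergence.

## 8 Numerical Studies

We illustrate the results with two examples. All values are exact.

First, take the linear market with $n=4$ and $f=0.5$. The equilibrium has $\sigma=0.1$ and welfare $0.495$, and $U^*=W-\frac{17}{8}\Pi-0.95\,b$. Table 1 starts from the standard anchor. A welfare-maximizing planner amplifies the oscillation, and a planner that always produces at capacity leaves it in place. Under $U^*$, a single cut at level 2 ends it.

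**Table 1.** Output per private firm, planner output and welfare, $(x,b,W)$.

| Level | $U=W$ | $U=W+\gamma\Pi$, $\gamma\le-1$ | $U=U^*$ |
|---|---|---|---|
| 1 | $(0,\ 0,\ 0)$ | $(0,\ 0.5,\ 0.375)$ | $(0,\ 0.5,\ 0.375)$ |
| 2 | $(0.5,\ 0.5,\ -0.625)$ | $(0.25,\ 0.5,\ 0.375)$ | $(0.25,\ 0.05,\ 0.49875)$ |
| 3, 5, … | as level 1 | as level 1 | $(0.1,\ 0.5,\ 0.495)$ |
| 4, 6, … | as level 2 | as level 2 | $(0.1,\ 0.5,\ 0.495)$ |

Next, we illustrate Corollary 1(a) with a small planner. Keep the same demand and costs, but take nine private firms of capacity $0.1$ and let $f=0.05$. The equilibrium is $(x,b)=(0.095,0.05)$. Let every supplier produce half its capacity at level 0. Under $U=W$, total output alternates between $0.95$ and $0.725$ from level 1 on. Under the design (4), level 1 is $(0.1,0.01)$, and every higher level is the equilibrium.

## 9 Conclusion

We have determined when a planner can make level-$k$ reasoning converge by choosing only its own objective. Under Assumption 1, the outcomes that can be stabilized are exactly the consistent profiles with $s^*\le\ell$. In the linear market with $n\ge3$ private firms, this gives the capacity threshold $(n-3)/(n-1)$. Above the threshold, one quadratic utility reaches the equilibrium from the standard anchor in the fewest possible levels. At every capacity, that utility has the best welfare guarantee for a large common depth.

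The designs rely on known demand and costs. It remains open what can be achieved when these are uncertain, or when players respond to a mixture of lower levels as in cognitive hierarchy models.

## References

[1] L. Yi and E. Wei, "On the effect of bounded rationality in mixed duopoly markets," arXiv:2404.19236.

[2] R. Nagel, "Unraveling in guessing games: An experimental study," *Amer. Econ. Rev.*, vol. 85, 1995.

[3] C. F. Camerer, T.-H. Ho, and J.-K. Chong, "A cognitive hierarchy model of games," *Quart. J. Econ.*, vol. 119, 2004.

[4] R. D. Theocharis, "On the stability of the Cournot solution on the oligopoly problem," *Rev. Econ. Stud.*, vol. 27, 1960.

[5] B. D. Bernheim, "Rationalizable strategic behavior," *Econometrica*, vol. 52, 1984.

[6] T. Puu, "On the stability of Cournot equilibrium when the number of competitors increases," *J. Econ. Behav. Organ.*, vol. 66, 2008.

[7] A. Matsumoto and F. Szidarovszky, "Controlling chaotic dynamics in N-firm nonlinear Cournot games," Discussion Paper 142, Chuo University.

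[8] C. H. Hommes, M. I. Ochea, and J. Tuinstra, "Evolutionary competition between adjustment processes in Cournot oligopoly: Instability and complex dynamics," *Dyn. Games Appl.*, vol. 8, 2018.

[9] D. Cai, S. Bose, and A. Wierman, "On the role of a market maker in networked Cournot competition," *Math. Oper. Res.*, vol. 44, 2019.

[10] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theor. Econ.*, vol. 7, 2012.

[11] G. de Clippel, R. Saran, and R. Serrano, "Level-k mechanism design," *Rev. Econ. Stud.*, vol. 86, 2019.

[12] B. C. Schipper, "Dynamic exploitation of myopic best response," *Dyn. Games Appl.*, vol. 9, 2019.

[13] E. Ott, C. Grebogi, and J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, vol. 64, 1990.

[14] J. C. Claussen and H. G. Schuster, "Improved control of delayed measured systems," *Phys. Rev. E*, vol. 70, 2004.

[15] T. Insperger and G. Stépán, "Act-and-wait control concept for discrete-time systems with feedback delay," *IET Control Theory Appl.*, vol. 1, 2007.

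[16] K. Hall and D. J. Christini, "Restricted feedback control of one-dimensional maps," *Phys. Rev. E*, vol. 63, 2001.

[17] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

[18] P. Takáč, "Domains of attraction of generic ω-limit sets for strongly monotone discrete-time semigroups," *J. Reine Angew. Math.*, vol. 423, 1992.

[19] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

## Appendix A: Proof of Lemma 4

Recall that $v^{(k)}\in[-\alpha,\beta]$ and $v^{(k+1)}=G_+(w^{(k)})-G_-(w^{(k)})$. We use Lemmas 2 and 3 throughout, and begin with three facts.

**Fact 1.** *If $G_+(w)>0$, then $w-\alpha\mathbf 1\in\mathcal H$, and hence $w\in\mathcal H$. If $G_-(w)>0$, then $w\in\mathcal L$. In particular, at most one of the two terms is positive.*

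Indeed, $G_+(w)>0$ gives $M(w-\alpha\mathbf 1)\in\mathcal D\subseteq\mathcal L$, and $G_-(w)>0$ gives $M(w)\in\mathcal H$. Now apply Lemma 2(b).

**Fact 2.** *Suppose $v^{(k)}=0$ and $z^{(k)}\notin\mathcal H$. Then level $k+1$ is saturated if $z^{(k)}\in\mathcal D$, and settled otherwise.*

Here $w^{(k)}=z^{(k)}$, so $G_+(w^{(k)})=0$ and $w^{(k+1)}=M(w^{(k)})\notin\mathcal L$. With $t=\tau(w^{(k+1)})$, we have $v^{(k+1)}=-[t]_0^\alpha\le0$.

- If $t\le0$, then $z^{(k+1)}=w^{(k+1)}$ lies in neither $\mathcal H$ nor $\mathcal L$.
- If $0<t\le\alpha$, then $\tau(z^{(k+1)})=0$, so $z^{(k+1)}\in\mathcal Z$.
- If $t>\alpha$, which means $z^{(k)}\in\mathcal D$, then $b^{(k+1)}=0$ and $\tau(z^{(k+1)})=t-\alpha>0$.

**Fact 3.** *Suppose $w^{(k)}\in\mathcal D$ and $\nu(z^{(k)})\ge0$. Then level $k+1$ is saturated if $z^{(k)}\in\mathcal D$, and settled otherwise.*

Since $w^{(k)}\in\mathcal D\subseteq\mathcal L$, we have $G_+(w^{(k)})=0$ and $G_-(w^{(k)})=\alpha$. So $b^{(k+1)}=0$ and $\tau(z^{(k+1)})=\tau(M(z^{(k)}))-\alpha$. This number is positive if $z^{(k)}\in\mathcal D$. Otherwise $\nu(z^{(k)})=0$, and the number is zero.

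*Part (a).* At a settled level, $w^{(k)}-\alpha\mathbf 1\le z^{(k)}\le w^{(k)}$ and $z^{(k)}\in\mathcal Z$. Hence $w^{(k)}-\alpha\mathbf 1\notin\mathcal H$ and $w^{(k)}\notin\mathcal L$. Fact 1 gives $v^{(k+1)}=0$, so $z^{(k+1)}=M(z^{(k)})\in\mathcal Z$.

*Part (b).* We first find $k\in\{1,2,3\}$ with $v^{(k)}\ge0$. Suppose that $v^{(1)}<0$ and $v^{(2)}<0$. Fact 1 gives $w^{(1)}\in\mathcal L$, so $z^{(1)}\le w^{(1)}$ also lies in $\mathcal L$. Then $w^{(2)}=M(z^{(1)})\notin\mathcal L$, and hence $v^{(3)}\ge0$. For such a $k$ there are three cases.

1. Suppose $v^{(k)}>0$. Since $z^{(k-1)}\ge w^{(k-1)}-\alpha\mathbf 1$, and both $M$ and $\nu$ are nonincreasing,
$$0<v^{(k)}\le\nu\big(M(w^{(k-1)}-\alpha\mathbf 1)\big)\le\nu(w^{(k)}).$$
So $w^{(k)}\in\mathcal D$ and $\nu(z^{(k)})=\nu(w^{(k)})-v^{(k)}\ge0$. Fact 3 applies.
2. Suppose $v^{(k)}=0$ and $z^{(k)}\notin\mathcal H$. Fact 2 applies.
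3. Suppose $v^{(k)}=0$ and $z^{(k)}\in\mathcal H$. Then $w^{(k)}=z^{(k)}\notin\mathcal L$, so $v^{(k+1)}\ge0$ and $w^{(k+1)}\notin\mathcal H$. Level $k+1$ falls under case 1 or case 2.

In every case, some level $m\le k+2\le5$ is settled or saturated.

*Part (c).* At a saturated level, both $z^{(m)}=w^{(m)}-\alpha\mathbf 1$ and $w^{(m)}$ lie in $\mathcal H$. Thus $G_-(w^{(m)})=0$ and $w^{(m+1)}=M(w^{(m)}-\alpha\mathbf 1)\notin\mathcal H$. With $t=\nu(w^{(m+1)})$, we have $v^{(m+1)}=[t]_0^\beta$.

- If $t\le0$, then $v^{(m+1)}=0$ and $z^{(m+1)}\notin\mathcal H\cup\mathcal D$. By Fact 2, level $m+2$ is settled.
- If $0<t\le\beta$, then $w^{(m+1)}\in\mathcal D$ and $\nu(z^{(m+1)})=0$. By Fact 3, level $m+2$ is settled.
- If $t>\beta$, then $b^{(m+1)}=f$, and both $w^{(m+1)}$ and $z^{(m+1)}$ lie in $\mathcal D$. By Fact 3, level $m+2$ is saturated. ∎

## Appendix B: Proof of Lemma 6

In the linear market,
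$$s_i^{(k+1)}=\tfrac12\big[1-Q^{(k)}+s_i^{(k)}\big]_+ .\tag{9}$$
The term $1-Q^{(k)}$ is common to all firms, so the spread shrinks by at least half at each level. Since $\operatorname{sp}(s^{(0)})\le1$, we obtain $\operatorname{sp}(s^{(k)})\le2^{-k}$.

The first coordinate of $T(\xi^{(k)})$ is $\frac12[1-Q^{(k)}+S^{(k)}/n]_+$. By (9), it differs from $S^{(k+1)}/n$ by at most $2^{-k-1}$. The second coordinate equals $b^{(k+1)}$, because $g^*$ depends only on $S$. Hence
$$\|\xi^{(k+1)}-T(\xi^{(k)})\|\le2^{-k-1}.$$
The map $T$ sends $[0,1]\times[0,f]$ into itself and has some Lipschitz constant $L$. Induction on $j$ gives the stated bound with $C_j=1+L+\dots+L^{j-1}$.

Finally, if $s^{(k+1)}\gg0$, then every bracket in (9) is positive. Averaging (9) over $i$ gives $\xi^{(k+1)}=T(\xi^{(k)})$. ∎
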